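# A SHORT PROOF OF CONSISTENCY AND ASYMPTOTIC NORMALITY FOR PENALIZED PARTIAL LIKELIHOOD ESTIMATORS OF TIME-DEPENDENT COVARIATE EFFECTS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the uniform consistency and pointwise asymptotic normality theorems of Zucker and Karr (1990) for the Cox model with a time-dependent regression function $\beta_0$. As in their work, covariates are bounded, $\beta_0$ lies in the Sobolev space $H^m$, the information function is bounded away from zero and the penalty weights $\alpha_n\to0$ are deterministic. The argument rests on Sobolev's inequality, second moments of martingale integrals and one contraction, and uses no eigenfunction theory or empirical process theory. Uniform consistency, with a rate, is obtained when $n\alpha_n^{1/m}\to\infty$. Asymptotic normality is obtained when the information function is bounded, $n\alpha_n^{3/(2m)}\to\infty$ and $n\alpha_n\to0$. These conditions are weaker than the original ones. The same proof gives asymptotic normality for several covariates, a case that the original paper left open.

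## 1. The model

We consider right-censored survival data for which the hazard function, given the covariate value $z$, is

$$\lambda(t\mid z)=\lambda_0(t)\exp[\beta_0(t)z],\qquad 0\le t\le1, \tag{1.1}$$

with $\lambda_0$ and $\beta_0$ unknown functions. Constant $\beta_0$ gives the model of Cox (1972). Zucker and Karr (1990), cited below as ZK, estimated $\beta_0$ by maximizing a penalized partial likelihood. Their main results are uniform consistency with a rate (their Theorem 2) and pointwise asymptotic normality (their Theorem 3). Our purpose is to prove both by a shorter route that uses none of their lemmas.

The sampling scheme is theirs. Individual $i$ has failure time $T_i^0$, censoring time $T_i^c$ and covariate $Z_i\in[0,1]$. These triplets are i.i.d., and the two times are absolutely continuous and conditionally independent given the covariate. Follow-up is over $[0,1]$. With $T_i=\min\{T_i^0,T_i^c\}$, put

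$$N_i(t)=1(T_i\le t,\ T_i=T_i^0),\qquad Y_i(t)=1(T_i\ge t),$$

$$\lambda_i(t)=Y_i(t)\lambda(t\mid Z_i),\qquad M_i(t)=N_i(t)-\int_0^t\lambda_i(s)\,ds.$$

Averages over $i\le n$ are written $\bar N$ and $\bar M$. Integrals without limits are over $[0,1]$.

Section 2 defines the estimator and relates our argument to earlier work. Section 3 lists the assumptions and the standard facts that we use, and Section 4 contains three lemmas. Consistency is proved in Section 5 and asymptotic normality in Section 6. Section 7 treats vector covariates.

## 2. The estimator and earlier work

Fix an integer $m\ge1$. For $f,g$ in the Sobolev space $H^m=H^m[0,1]$, let $[f,g]=\int f^{(m)}g^{(m)}\,ds$. The maximum penalized partial likelihood estimator (MPPLE) $\hat\beta$ maximizes over $H^m$ the function

$$L(\beta)=\frac1n\sum_{i=1}^n\int\Big[\beta(s)Z_i-\log\sum_{j=1}^nY_j(s)e^{\beta(s)Z_j}\Big]dN_i(s)-\frac{\alpha_n}2[\beta,\beta]. \tag{2.1}$$

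It may be defined arbitrarily when there is no unique maximizer.

Following Silverman (1982), ZK compare $L$ with two auxiliary criteria, one quadratic and one with truncated curvature, and expand the optimizer of the first in eigenfunctions. The comparison needs a central limit theorem in $D[0,1]$ and a uniform law of large numbers. Their normality proof also needs the asymptotics of eigenfunctions of a differential operator [Naimark (1967)]. For that step they assume $2m-1$ continuous derivatives of the information function, and it is the step they could not extend to several covariates.

We know of no other proof of these theorems for (1.1), but there are general methods for related problems. Cox and O'Sullivan (1990) linearize penalized likelihood estimators by a fixed-point argument, and O'Sullivan (1993) applies their method to a nonparametric relative risk. The closest treatment of pointwise normality is the functional Bahadur representation of Shang and Cheng (2013), adapted to other survival models by Hao, Lin and Zhao (2020) and Hao, Liu, Xu and Zhao (2021). Shang and Cheng use uniformly bounded eigenfunctions, an empirical process inequality over a Sobolev ball and a separately established rate of convergence. They also take convergence of the scaled variance as a hypothesis. None of these four ingredients is needed here.

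Several of our devices are borrowed.

- The inner product (4.1) appears in Section 9 of ZK. Its use to turn the information operator into the identity follows Shang and Cheng (2013), and the fixed-point idea is that of Cox and O'Sullivan (1990).
- The embedding constant of Lemma 1 is central to the convergence rates of Kalogridis (2026) for kernel M-estimators, and to those of Underwood et al. (2025) for penalized partial likelihood under proportional hazards.
- The comparison (3.2) is the self-concordance property exploited by Bach (2010) and Marteau-Ferey et al. (2019). For the Cox likelihood, see Hjort and Pollard (1993) and Huang et al. [(2013), Lemma 3.2].
- Hilbert–Schmidt moment bounds such as the one in Lemma 3 are familiar from kernel ridge regression [Caponnetto and De Vito (2007)]. In that setting, Tuo and Zou (2024) bound variances from below by means of test functions, without bounded eigenfunctions. Lemma 4 is in the same spirit.

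What we contribute is the reduction of both theorems to these few devices. In (1.1) the function $\beta$ enters each risk set through the single number $\beta(s)$. Hence the score and the information at $\beta_0$ are both controlled by one martingale isometry, and the information at any other $\beta$ is controlled deterministically. One contraction then gives existence, the rate and the linear approximation together.

## 3. Notation, assumptions and preliminaries

*Notation.* For $x\in\mathbf R$ and $k=0,1,2$, let

$$S_k(x;s)=\frac1n\sum_{i=1}^nY_i(s)Z_i^ke^{xZ_i},\qquad s_k(x;s)=E[S_k(x;s)],$$

$$A=\frac{S_1}{S_0},\qquad V=\frac{S_2}{S_0}-A^2,\qquad v=\frac{s_2}{s_0}-\Big(\frac{s_1}{s_0}\Big)^2,$$

with $A=V=0$ when nobody is at risk. We abbreviate $A(\beta(s);s)$ to $A(\beta,s)$, and likewise for the other quantities. The information function and its empirical counterpart are

$$w(s)=\lambda_0(s)s_0(\beta_0,s)v(\beta_0,s),\qquad W(s)=\lambda_0(s)S_0(\beta_0,s)V(\beta_0,s).$$

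Finally, write $\alpha=\alpha_n$ and

$$h=\alpha^{1/(2m)},\qquad r_n=n^{-1/2}h^{-1}+h^{m-1/2}. \tag{3.1}$$

Constants denoted by $C$ do not depend on $n$.

*Assumptions.* The following are the standing assumptions of ZK, and they hold throughout.

**Assumption A.** The weights $\alpha_n>0$ are deterministic and tend to zero. We may therefore suppose that $h\le1$.

**Assumption B.** For some $w_0>0$, $w(s)\ge w_0$ on $[0,1]$.

**Assumption C.** $\beta_0\in H^m$.

Assumption B forces $P\{T_1\ge1\}>0$. Since $P\{T_1\ge1\}\le\exp(-e^{-\|\beta_0\|_\infty}\int\lambda_0\,ds)$, the function $\lambda_0$ is integrable. So is $w$, because $w\le e^{\|\beta_0\|_\infty}\lambda_0$.

*Comparison of variances.* The quantities $A(x;s)$ and $V(x;s)$ are the mean and variance of the $Z_i$ under weights proportional to $Y_i(s)e^{xZ_i}$. Thus $\partial_x\log S_0=A$, $\partial_xA=V$, and $\partial_xV$ is the third central moment. Since $|Z_i-A|\le1$, we have $|\partial_xV|\le V$, and so

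$$e^{-|x-y|}V(y;s)\le V(x;s)\le e^{|x-y|}V(y;s). \tag{3.2}$$

*Sobolev's inequality.* For $f\in H^m$,

$$\|f\|_\infty^2\le C\Big(\int f^2\,ds+[f,f]\Big). \tag{3.3}$$

Indeed, $f$ is uniformly within $[f,f]^{1/2}$ of its Taylor polynomial of degree $m-1$, and the uniform and $L^2$ norms are equivalent on such polynomials.

*Martingale facts.* In the filtration generated by the covariates and the observed histories, the $M_i$ are orthogonal square-integrable martingales. For bounded predictable processes $G_i$,

$$E\Big(\sum_i\int G_i\,dM_i\Big)^2=E\sum_i\int G_i^2\lambda_i\,ds \tag{3.4}$$

[Andersen and Gill (1982)]. We also use the martingale central limit theorem at a single time point [Rebolledo (1980); Andersen, Borgan, Gill and Keiding (1993), Theorem II.5.1]. If the $G_{ni}$ are predictable and $|G_{ni}|\le c_n$ for constants $c_n\to0$, then

$$\sum_i\int G_{ni}^2\lambda_i\,ds\to_P1\quad\text{implies}\quad\sum_i\int G_{ni}\,dM_i\to_dN(0,1). \tag{3.5}$$

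## 4. Preliminary lemmas

Give $H^m$ the inner product

$$\langle f,g\rangle=\int fgw\,ds+\alpha[f,g]. \tag{4.1}$$

We write $\|\cdot\|$ for the resulting norm and for the associated operator norm. By Assumption B, (3.3) and the integrability of $w$, this norm is equivalent for each $n$ to the usual one. Thus $H^m$ is a separable Hilbert space under (4.1).

**Lemma 1.** *There is a constant $C_0$ such that, with $\kappa=C_0/h$,*

$$\|f\|_\infty^2\le\kappa\|f\|^2,\qquad f\in H^m.$$

**Proof.** Given $t$, choose a subinterval of $[0,1]$ of length $h$ that contains $t$. Rescaling (3.3) to that interval gives

$$f(t)^2\le Ch^{-1}\Big(\int f^2\,ds+h^{2m}[f,f]\Big).$$

Now use $w\ge w_0$ and $h^{2m}=\alpha$. □

By Lemma 1 there is $R_t\in H^m$ with $\langle R_t,f\rangle=f(t)$ for all $f$. Let $(e_j)$ be any nonrandom orthonormal basis of $H^m$. Parseval's identity and Lemma 1 give

$$\sum_je_j(t)^2=\|R_t\|^2\le\kappa,\qquad\|R_t\|_\infty\le\kappa. \tag{4.2}$$

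**Lemma 2.** $E\int|W-w|\,ds=O(n^{-1/2})$.

**Proof.** A variance is a minimal mean squared deviation. Hence, with all arguments equal to $(\beta_0,s)$,

$$S_0V=\min_{0\le a\le1}(S_2-2aS_1+a^2S_0),\qquad s_0v=\min_{0\le a\le1}(s_2-2as_1+a^2s_0).$$

It follows that $|W-w|\le2\lambda_0\sum_{k=0}^2|S_k-s_k|$. Each $S_k$ is an average of i.i.d. variables bounded by $e^{\|\beta_0\|_\infty}$, so $E|S_k-s_k|\le e^{\|\beta_0\|_\infty}n^{-1/2}$. Integrate over $s$. □

Apart from the penalty, $L$ is a smooth function of finitely many point evaluations, so it is smooth on $H^m$. Its gradient $\nabla L(\beta)$ and its negative Hessian $J(\beta)$ with respect to (4.1) are given by

$$\langle\nabla L(\beta),f\rangle=\frac1n\sum_i\int f(s)[Z_i-A(\beta,s)]\,dN_i(s)-\alpha[\beta,f], \tag{4.3}$$

$$\langle J(\beta)f,g\rangle=\int f(s)g(s)V(\beta,s)\,d\bar N(s)+\alpha[f,g]. \tag{4.4}$$

Let $\xi=\nabla L(\beta_0)$. Because $\sum_i[Z_i-A(\beta_0,s)]\lambda_i(s)=0$, we may replace $dN_i$ by $dM_i$ in (4.3) at $\beta_0$. Thus

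$$\langle\xi,f\rangle=U(f)-\alpha[\beta_0,f],\qquad U(f)=\frac1n\sum_i\int f(s)[Z_i-A(\beta_0,s)]\,dM_i(s). \tag{4.5}$$

The next lemma shows that at $\beta_0$ the gradient is small and $J$ is close to the identity $I$.

**Lemma 3.** $\kappa^{1/2}\|\xi\|=O_P(r_n)$ *and* $\|J(\beta_0)-I\|=O_P(r_n)$.

**Proof.** Note that $E\int\lambda_i\,ds=E[N_i(1)]\le1$. So if $|G_i|\le1$ are predictable and $(f_l)$ is a countable family of nonrandom functions, summing (3.4) over $l$ gives

$$E\sum_l\Big(\frac1n\sum_i\int f_lG_i\,dM_i\Big)^2\le\frac1n\sup_s\sum_lf_l(s)^2. \tag{4.6}$$

First take the family $(e_j)$ and $G_i=Z_i-A(\beta_0,\cdot)$. By (4.2), the functional $U$ satisfies $E\|U\|^2=E\sum_jU(e_j)^2\le\kappa/n$. Also, by the Cauchy–Schwarz inequality,

$$|\alpha[\beta_0,f]|\le h^m[\beta_0,\beta_0]^{1/2}\|f\|. \tag{4.7}$$

Hence $\|\xi\|=O_P((\kappa/n)^{1/2}+h^m)$, which is the first assertion.

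Next, since $d\bar N=d\bar M+\lambda_0S_0(\beta_0,s)\,ds$,

$$\langle(J(\beta_0)-I)f,g\rangle=\int fg\,V(\beta_0,s)\,d\bar M+\int fg\,(W-w)\,ds.$$

Apply (4.6) to the family of products $(e_je_k)$, with $G_i=V(\beta_0,\cdot)$. Since $\sum_{j,k}e_j^2e_k^2\le\kappa^2$, the first bilinear form on the right has expected squared Hilbert–Schmidt norm at most $\kappa^2/n$. Its operator norm is therefore $O_P(\kappa n^{-1/2})$. By Lemmas 1 and 2, the second form has norm at most $\kappa\int|W-w|\,ds=O_P(\kappa n^{-1/2})$. Finally, $\kappa n^{-1/2}\le C_0r_n$. □

## 5. Existence and consistency of the MPPLE

The passage from $\beta_0$ to $\hat\beta$ involves no probability. Put

$$\delta=2\kappa^{1/2}\|\xi\|,\qquad\gamma=\|J(\beta_0)-I\|,\qquad\eta=e^\delta(1+\gamma)-1.$$

**Proposition 1.** *If $\eta\le\frac12$, then $L$ has a unique maximizer $\hat\beta$ over $H^m$, and*

$$\|\hat\beta-\beta_0\|_\infty\le\delta,\qquad\|\hat\beta-\beta_0-\xi\|_\infty\le\eta\delta.$$

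**Proof.** For any $\beta\in H^m$, with $d=\|\beta-\beta_0\|_\infty$, (3.2) and (4.4) give

$$e^{-d}(1-\gamma)I\le e^{-d}J(\beta_0)\le J(\beta)\le e^dJ(\beta_0)\le e^d(1+\gamma)I \tag{5.1}$$

as quadratic forms. Since $\gamma\le\eta<1$, the function $L$ is strictly concave on all of $H^m$. Any zero of $\nabla L$ is therefore its unique maximizer.

Let $B=\{\beta:\|\beta-\beta_0\|\le2\|\xi\|\}$ and $\Phi(\beta)=\beta+\nabla L(\beta)$. On $B$ we have $d\le\delta$ by Lemma 1. Since $1-e^{-\delta}(1-\gamma)\le\eta$, (5.1) shows that the self-adjoint operator $\Phi'(\beta)=I-J(\beta)$ has norm at most $\eta$ there. Thus $\Phi$ is $\eta$-Lipschitz on $B$. As $\Phi(\beta_0)=\beta_0+\xi$,

$$\|\Phi(\beta)-\beta_0-\xi\|\le2\eta\|\xi\|\le\|\xi\|,\qquad\beta\in B. \tag{5.2}$$

Hence $\Phi$ is a contraction of $B$ into itself. Its fixed point $\hat\beta$ satisfies $\nabla L(\hat\beta)=0$. The two bounds follow by Lemma 1 from $\hat\beta\in B$ and from (5.2) at $\beta=\hat\beta$. □

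The first main result is now immediate.

**Theorem 1.** *Suppose that Assumptions A–C hold, $m\ge1$ and $n\alpha_n^{1/m}\to\infty$. Then with probability tending to one $L$ has a unique maximizer, and*

$$\|\hat\beta-\beta_0\|_\infty=O_P(r_n), \tag{5.3}$$

$$\|\hat\beta-\beta_0-\xi\|_\infty=O_P(r_n^2), \tag{5.4}$$

*where $r_n$, given by* (3.1), *tends to zero.*

**Proof.** We have $h\to0$ and $nh^2\to\infty$, so $r_n\to0$. By Lemma 3, $\delta$ and $\gamma$ are $O_P(r_n)$, and hence so is $\eta$. Apply Proposition 1. □

**Remark.** ZK write $\alpha_n=O(n^{-\theta})$. This must be read as the exact order $\alpha_n\asymp n^{-\theta}$, since their proofs substitute it into negative powers of $\alpha_n$. For such weights, Theorem 1 applies when $0<\theta<m$ and gives

$$\|\hat\beta-\beta_0\|_\infty=O_P\big(n^{-1/2+\theta/(2m)}+n^{-[1-1/(2m)]\theta/2}\big).$$

Their Theorem 2 assumes $m\ge3$ and $0<\theta<2m/(4+\varepsilon)$ for some $\varepsilon>0$. Its bound (6.22) is a sum of five positive terms, two of which are

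$$n^{-1/2+(2+\varepsilon)\theta/(4m)}\qquad\text{and}\qquad n^{-[1-(2+\varepsilon)/(2m)]\theta/2}.$$

These dominate our two terms, so Theorem 1 contains their Theorem 2.

## 6. Asymptotic normality of the MPPLE

Fix $t\in[0,1]$, endpoints included, and define

$$\sigma_n^2=\sigma_n^2(t)=\int R_t(s)^2w(s)\,ds. \tag{6.1}$$

This is the normalization of ZK. Their basis $(\phi_\nu)$ is orthonormal in $L^2(w)$ and satisfies $[\phi_\nu,\phi_\mu]=\rho_\nu\delta_{\nu\mu}$. In that basis $R_t=\sum_\nu\phi_\nu(t)\phi_\nu/(1+\alpha\rho_\nu)$, so (6.1) equals $\sum_\nu\phi_\nu(t)^2/(1+\alpha\rho_\nu)^2$, which is their (7.6). We make no further use of this expansion.

The lower bound on $\sigma_n^2$, for which ZK need eigenfunction asymptotics, follows by applying the reproducing property to one bump function.

**Lemma 4.** *If $w$ is bounded in a neighborhood of $t$, then there is $c_1>0$ such that $\sigma_n^2\ge c_1/h$ for all large $n$.*

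**Proof.** Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. For $b\ge1$, let $f(s)=\psi((s-t)/(bh))$ on $[0,1]$. Once $bh$ is small,

$$\int f^2w\,ds\le Cbh,\qquad\alpha[f,f]\le Cb^{1-2m}h,$$

with $C$ independent of $b$. Since $\alpha[R_t,R_t]\le\|R_t\|^2\le C_0/h$, the Cauchy–Schwarz inequality gives

$$1=f(t)=\int R_tfw\,ds+\alpha[R_t,f]\le\sigma_n(Cbh)^{1/2}+(CC_0b^{1-2m})^{1/2}.$$

Fix $b$ so large that the last term is at most $\frac12$. Then $\sigma_n^2\ge1/(4Cbh)$ for all large $n$. □

This yields the second main result.

**Theorem 2.** *Suppose that Assumptions A–C hold, $m\ge2$, $w$ is bounded in a neighborhood of $t$, and*

$$n\alpha_n\to0,\qquad n\alpha_n^{3/(2m)}\to\infty. \tag{6.2}$$

*Then*

$$\sqrt{n/\sigma_n^2}\,\big[\hat\beta(t)-\beta_0(t)\big]\to_dN(0,1).$$

**Proof.** Since $nh^3\to\infty$, Theorem 1 applies. By (4.5), $\xi(t)=\langle\xi,R_t\rangle=U(R_t)-\alpha[\beta_0,R_t]$. Hence (5.4), (4.7) and (4.2) give

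$$\hat\beta(t)-\beta_0(t)=U(R_t)+O(h^{m-1/2})+O_P(r_n^2).$$

By Lemma 4, $\sqrt n/\sigma_n=O(\sqrt{nh})$. Both remainders are negligible on this scale, because by (6.2)

$$\sqrt{nh}\,h^{m-1/2}=(n\alpha)^{1/2}\to0,\qquad\sqrt{nh}\,r_n^2\le2(nh^3)^{-1/2}+2(n\alpha)^{1/2}h^{m-1/2}\to0.$$

It remains to treat

$$\frac{\sqrt n}{\sigma_n}U(R_t)=\sum_i\int G_{ni}\,dM_i,\qquad G_{ni}(s)=\frac{R_t(s)[Z_i-A(\beta_0,s)]}{\sqrt n\,\sigma_n}.$$

By (4.2) and Lemma 4, $|G_{ni}|\le\kappa/(\sqrt n\,\sigma_n)=O((nh)^{-1/2})$, which tends to zero. Moreover $\sum_iG_{ni}^2\lambda_i=R_t^2W/\sigma_n^2$. So (6.1), (4.2) and Lemmas 2 and 4 give

$$\Big|\sum_i\int G_{ni}^2\lambda_i\,ds-1\Big|\le\frac{\kappa^2}{\sigma_n^2}\int|W-w|\,ds=O_P(n^{-1/2}h^{-1})=o_P(1).$$

The conclusion follows from (3.5) and Slutsky's theorem. □

**Remark.** For $\alpha_n\asymp n^{-\theta}$, condition (6.2) reads $1<\theta<2m/3$. Theorem 3 of ZK assumes that $m\ge4$, that $w$ has $2m-1$ continuous derivatives on $[0,1]$ (their Assumption D), and that for a small $\varepsilon>0$

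$$\frac1{1-(1+\varepsilon)/(2m)}<\theta<\frac{2m}{7+\varepsilon}.$$

Such a $w$ is bounded, and this interval lies inside $(1,2m/3)$. So Theorem 2 contains their Theorem 3. It also covers the cubic spline penalty $m=2$, for $1<\theta<4/3$.

## 7. Extension to several covariates

Now let $Z_i\in[0,1]^p$ with $p$ fixed, and replace $\beta Z_i$ by $\beta^{\mathsf T}Z_i$ throughout. As in Section 10 of ZK, the penalty on $(H^m)^p$ is

$$[f,g]=\sum_{l=1}^pa_l\int f_l^{(m)}g_l^{(m)}\,ds,$$

with fixed $a_l>0$. Then $A$ is a mean vector, $V$ and $v$ are covariance matrices, and $W$ and $w$ are matrices. Assumption B now says that the smallest eigenvalue of $w(s)$ is at least $w_0$, and Assumption C applies to each component. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and put $\|f\|_\infty=\sup_s|f(s)|$.

The inner product becomes $\langle f,g\rangle=\int f^{\mathsf T}wg\,ds+\alpha[f,g]$. For $c\in\mathbf R^p$, let $R_{t,c}$ represent the functional $f\mapsto c^{\mathsf T}f(t)$. It is linear in $c$, so a symmetric matrix $\Sigma_n(t)$ is defined by

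$$c^{\mathsf T}\Sigma_n(t)c=\int R_{t,c}^{\mathsf T}\,w\,R_{t,c}\,ds.$$

Part (a) below contains Theorem 6 of ZK. Part (b) is the extension that they left open.

**Theorem 3.** *Suppose that Assumptions A–C hold in the form just described.*

(a) *If $m\ge1$ and $n\alpha_n^{1/m}\to\infty$, then the conclusions of Theorem 1 hold.*

(b) *If $m\ge2$, condition* (6.2) *holds and $w$ is bounded in a neighborhood of $t$, then $\Sigma_n(t)$ is positive definite for large $n$ and*

$$\sqrt n\,\Sigma_n(t)^{-1/2}\big[\hat\beta(t)-\beta_0(t)\big]\to_dN_p(0,I_p).$$

**Proof.** (a) We check the four steps of the scalar argument.

1. Adding the rescaled inequalities (3.3) over the components gives Lemma 1, with a new $C_0$. Hence $\|R_{t,c}\|^2\le\kappa$ and $\|R_{t,c}\|_\infty\le\kappa$ for unit vectors $c$. Parseval's identity for each coordinate gives $\sum_j|e_j(s)|^2\le p\kappa$.

2. For a unit vector $c$,
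$$c^{\mathsf T}W(s)c=\lambda_0(s)\min_{|a|\le\sqrt p}\frac1n\sum_iY_i(s)e^{\beta_0(s)^{\mathsf T}Z_i}(c^{\mathsf T}Z_i-a)^2,$$
and $c^{\mathsf T}w(s)c$ is the same expression with an expectation in place of the average. The proof of Lemma 2 therefore applies to $c^{\mathsf T}(W-w)c$. Polarization gives the bound for each entry of $W-w$, and so for its norm.

3. We have $|Z_i-A|\le\sqrt p$ and $|V|\le p$. In Lemma 3 the integrands become $e_j^{\mathsf T}(Z_i-A)$ and $e_j^{\mathsf T}Ve_k$, whose squares sum to at most $p^2\kappa$ and $p^4\kappa^2$, respectively. Summing (3.4) over these families proves the lemma as before.

4. The derivative of $c^{\mathsf T}V(x;s)c$ in the direction $y$ is the weighted mean of $[c^{\mathsf T}(Z_i-A)]^2\,y^{\mathsf T}(Z_i-A)$. Its absolute value is at most $\sqrt p\,|y|\,c^{\mathsf T}Vc$. So (3.2) holds for quadratic forms with $\sqrt p\,|x-y|$ in the exponents, and Proposition 1 holds with $\eta=e^{\sqrt p\,\delta}(1+\gamma)-1$.

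The proof of Theorem 1 now gives (a).

(b) In Lemma 4, pair $R_{t,c}$ with the test function $c\,\psi((s-t)/(bh))$. This gives $c^{\mathsf T}\Sigma_n(t)c\ge c_1/h$ for large $n$, uniformly over unit vectors $c$.

Let $(c_n)$ be any nonrandom sequence of unit vectors, and put $\sigma_n^2=c_n^{\mathsf T}\Sigma_n(t)c_n$. All the bounds used in the proof of Theorem 2 are uniform in $c$. That proof, with $G_{ni}=R_{t,c_n}^{\mathsf T}(Z_i-A)/(\sqrt n\,\sigma_n)$, therefore gives

$$\frac{\sqrt n}{\sigma_n}\,c_n^{\mathsf T}\big[\hat\beta(t)-\beta_0(t)\big]\to_dN(0,1).$$

Given a unit vector $u$, take $c_n=\Sigma_n(t)^{-1/2}u/|\Sigma_n(t)^{-1/2}u|$. The left side becomes $\sqrt n\,u^{\mathsf T}\Sigma_n(t)^{-1/2}[\hat\beta(t)-\beta_0(t)]$, and the Cramér–Wold theorem completes the proof. □

## REFERENCES

ANDERSEN, P. K., BORGAN, Ø., GILL, R. D. and KEIDING, N. (1993). *Statistical Models Based on Counting Processes.* Springer, New York.

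ANDERSEN, P. K. and GILL, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Ann. Statist.* **10** 1100–1120.

BACH, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* **4** 384–414.

CAPONNETTO, A. and DE VITO, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* **7** 331–368.

COX, D. D. and O'SULLIVAN, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.* **18** 1676–1695.

COX, D. R. (1972). Regression models and life-tables (with discussion). *J. Roy. Statist. Soc. Ser. B* **34** 187–220.

HAO, M., LIN, Y. and ZHAO, X. (2020). Nonparametric inference for right-censored data using smoothing splines. *Statist. Sinica* **30** 153–173.

HAO, M., LIU, K.-Y., XU, W. and ZHAO, X. (2021). Semiparametric inference for the functional Cox model. *J. Amer. Statist. Assoc.* **116** 1319–1329.

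HJORT, N. L. and POLLARD, D. (1993). Asymptotics for minimisers of convex processes. Statistical Research Report, Univ. Oslo.

HUANG, J., SUN, T., YING, Z., YU, Y. and ZHANG, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41** 1142–1165.

KALOGRIDIS, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993.

MARTEAU-FEREY, U., OSTROVSKII, D., BACH, F. and RUDI, A. (2019). Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. arXiv:1902.03046.

NAIMARK, M. A. (1967). *Linear Differential Operators, Part I.* Ungar, New York.

O'SULLIVAN, F. (1993). Nonparametric estimation in the Cox model. *Ann. Statist.* **21** 124–145.

REBOLLEDO, R. (1980). Central limit theorems for local martingales. *Z. Wahrsch. Verw. Gebiete* **51** 269–286.

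SHANG, Z. and CHENG, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* **41** 2608–2638.

SILVERMAN, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10** 795–810.

TUO, R. and ZOU, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

UNDERWOOD, W. G., REEVE, H. W. J., FENG, O. Y., LAMBERT, S. A., MUKHERJEE, B. and SAMWORTH, R. J. (2025). Upgrading survival models with CARE. arXiv:2506.23870.

ZUCKER, D. M. and KARR, A. F. (1990). Nonparametric survival analysis with time-dependent covariate effects: A penalized partial likelihood approach. *Ann. Statist.* **18** 329–353.
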